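# DISCRIMINATION OVER A CONVEX CLASS IS AS HARD AS DENSITY ESTIMATION, UP TO A SHARP FACTOR $\log^* N$

Claude

*Autonomous unpublished manuscript*

> Two unknown densities belong to the same convex class, and $N$ training observations are taken from each. The minimax expected excess over the Bayes error probability is compared with the minimax risk of estimating one of the densities. Equal prior probabilities are matched with $L_1$ loss, and a uniform average over the prior probabilities is matched with squared Hellinger loss. In both cases the estimation risk exceeds the discrimination risk by at most a universal constant times $\log^* N$, the inverse of the tower function. Convex classes are constructed which attain this factor. If either risk is of order $N^{-r}(\log N)^s$ with $r>0$, the factor disappears and the other risk has the same order. No smoothness, boundedness, tail or entropy condition is imposed.

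*Key words and phrases.* Discrimination, Bayes risk, density estimation, convex classes, minimax rates.

**1. Introduction.** An observation has been drawn from a density $f$ with probability $\pi$, and from a density $g$ with probability $1-\pi$, and one must say which. Densities are taken with respect to a $\sigma$-finite measure $\nu$ on a countably generated $\sigma$-field. The prior probability $\pi$ is given. About $f$ and $g$ it is known only that both lie in a class $\mathscr F$. The training sample $Z^N$ consists of $N$ observations from $f$ and $N$ from $g$, all independent.

A rule is a measurable function $\delta(x,\pi,Z^N)\in[0,1]$, the probability of deciding for $f$. Given $Z^N$, its error probability exceeds the Bayes risk by

$$\mathscr E(\delta,\pi)=\int\big[\pi f(1-\delta)+(1-\pi)g\delta-\min\{\pi f,(1-\pi)g\}\big]\,d\nu .\tag{1.1}$$

The usual practice is to fix $\pi$. Marron (1983) noticed that the rate of convergence can change abruptly with $\pi$, and proposed averaging over it. Both criteria are treated here, each paired with a loss $\ell$ for density estimation:

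$$\text{Case I:}\qquad R_N=\inf_\delta\sup_{f,g\in\mathscr F}E\,\mathscr E(\delta,\tfrac12),\qquad \ell(f,g)=\int|f-g|\,d\nu;$$

$$\text{Case II:}\qquad R_N=\inf_\delta\sup_{f,g\in\mathscr F}E\int_0^1\mathscr E(\delta,\pi)\,d\pi,\qquad \ell(f,g)=\int(\sqrt f-\sqrt g)^2\,d\nu .$$

In either case let

$$D_N=\inf_{\hat f}\sup_{f\in\mathscr F}E\,\ell(\hat f,f),$$

where $\hat f$ is any nonnegative measurable function of $x$ and of $N$ observations from $f$. Both $R_N$ and $D_N$ are nonincreasing and at most 1. Case II is Marron's criterion, weighted by the marginal density as in his Remark 2.3, integrated over the whole sample space, and taken in expectation.

Substituting density estimates into the Bayes rule gives $R_N\le D_N$. The subject of this paper is how much better any other rule can be.

There are reasons to expect a large gain. A rule needs only the sign of $\pi f-(1-\pi)g$, and Vapnik (1998) advises against estimating densities in order to find it. For a fixed distribution, the excess risk of a consistent plug-in rule is of smaller order than the root mean square error of the estimated posterior probability (Devroye, Györfi and Lugosi, 1996, Theorem 6.5). Faster minimax rates hold under conditions on the way the two densities cross (Mammen and Tsybakov, 1999; Audibert and Tsybakov, 2007).

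There is also evidence the other way. Marron (1983) showed that the two problems have the same rate for smooth densities, on a compact set where they are bounded away from zero. He took this as a reason for studying density estimation. Yang (1999), working with a class of posterior probability functions, proved that the rates agree under an entropy condition which covers Besov, Lipschitz and bounded variation classes. Gerber and Polyanskiy (2022) found a related coincidence in a testing problem for several specific classes. In each of these papers the two rates are calculated and then compared. General entropy formulas for the estimation rate over convex classes are given by Yang and Barron (1999) and Shrotriya and Neykov (2022), under boundedness assumptions.

Here the two problems are compared directly, without calculating either rate, and the only assumption is that $\mathscr F$ is convex. This covers the densities in a ball of any norm, monotone densities, and nonparametric mixture models, with or without zeros, poles and heavy tails. For every such class with a regular rate, no rule improves on the plug-in rule by more than a constant factor. Without regularity an unbounded improvement is possible, and its largest order is exactly $\log^*N$.

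**2. Main theorems.** Put $\tau_0=1$ and $\tau_{j+1}=2^{\tau_j}$, and define

$$\log^*x=\min\{j:\tau_j\ge x\},\qquad \Lambda(N,L)=1+(\log^*N-\log^*L)_+ .$$

For example, $\log^*N\le5$ whenever $N\le2^{65536}$. Each statement below holds in both Case I and Case II.

THEOREM 1. *For every class $\mathscr F$ and every $N$, $R_N\le D_N$.*

This achievability result is classical in Case I; see Van Ryzin (1966) and Devroye and Györfi (1985). In Case II it rests on the known fact that averaging over $\pi$ produces the quadratic score; see Schervish (1989). The new results are the converse and its sharpness.

THEOREM 2. *There is a universal constant $c_1$ such that, for every convex class $\mathscr F$ and all positive integers $N$ and $L$,*

$$D_N\le c_1\sum_{j=0}^{\log^*N}R_{N\tau_j},\tag{2.1}$$

$$D_{LN}\le c_1\,\Lambda(N,L)\,R_N.\tag{2.2}$$

*In particular, $D_N\le c_1(1+\log^*N)R_N$.*

THEOREM 3. *There is a universal constant $c_2$ such that, for all positive integers $N$ and $L$, some convex class satisfies*

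$$D_{LN}\ge\tfrac18\qquad\text{and}\qquad R_N\le c_2/\Lambda(N,L).$$

*There is also a single convex class for which $\limsup_{N}D_N/(R_N\log^*N)>0$.*

Thus the supremum of $D_{LN}/R_N$, over convex classes with more than one member, lies between two universal multiples of $\Lambda(N,L)$. Because the sample sizes in (2.1) grow so quickly, this factor does not affect the rates which are met in practice. Write $a_N\asymp b_N$ if $a_N=O(b_N)$ and $b_N=O(a_N)$.

COROLLARY. *Let $\mathscr F$ be convex. Then $R_N\to0$ if and only if $D_N\to0$. Let $a_N$ be regularly varying with negative index, or a negative power of $\log N$. Then*

$$R_N=O(a_N)\iff D_N=O(a_N),\qquad\qquad R_N\asymp a_N\iff D_N\asymp a_N .$$

Theorem 1 is proved in Section 4, Theorem 2 and the Corollary in Section 5, and Theorem 3 in Section 6.

REMARK 2.1. The Corollary turns known estimation rates into optimal rates of convergence to Bayes risk, with the logarithmic factors intact. For densities of smoothness $p$ on $[0,1]^d$ which are bounded away from zero, Case II gives Marron's rate $N^{-2p/(2p+d)}$. For densities on $[0,1]^d$ which decrease in each coordinate and obey a large fixed bound, Case I and Biau and Devroye (2003) give $N^{-1/(d+2)}$. Marron's Remark 2.1 asks what happens when the compact set is replaced by the whole space. For the weighted criterion, and any convex class with a regular rate, the answer is the squared Hellinger rate of that class.

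REMARK 2.2. Convexity cannot simply be dropped. Take exponentially many unit vectors $\theta\in\mathbb R^d$ with pairwise inner products at most $1/2$, and let $\mathscr F$ consist of the normal laws with means $d^{1/3}\theta$ and identity covariance. The inner product of two independent observations, divided by $d^{2/3}$, is $\langle\theta,\theta'\rangle+O_P(d^{-1/6})$. It therefore reveals whether they have the same density, and $R_1\to0$ as $d\to\infty$. But Fano's inequality gives $D_N\ge1/8$ for $N$ up to a constant times $d^{1/3}$.

REMARK 2.3. With $K$ classes and 0-1 loss, define $R_{N,K}$ using equal priors in Case I, and the uniform law on the simplex in Case II. Then

$$b_KR_{KN}\le R_{N,K}\le K^2D_N,$$

where $b_K>0$ depends only on $K$. For the upper bound, the excess risk of the plug-in rule is at most the sum of the excess risks for pairs of classes, at the priors $\pi_i/(\pi_i+\pi_j)$. In Case II these priors are uniform.

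For the lower bound, apply a $K$-class rule to $(f,g,\dots,g)$, record whether it chooses the first class, and put $\pi^*=\max_{j\ge2}\pi_j$. The $K$-class excess risk is at least $\pi_1+\pi^*\ge1/K$ times the two-class excess risk at the prior $\pi_1/(\pi_1+\pi^*)$. In Case II this ratio has a density bounded below on $(0,\frac12]$, and larger priors are handled by interchanging $f$ and $g$. By Lemma 5.2 below, Theorem 2 and the Corollary therefore hold for $K$ classes, with constants depending on $K$.

**3. Motivation for the factor $\log^*N$.** This section is heuristic and is not used in the proofs.

Take a least favorable prior for estimation, observe about $N$ points, and draw $f$ and $g$ independently from the posterior. They are about $D_N$ apart. A rule trained on $n$ more points from each can do no better than separate their updated posterior means. So discrimination is hard unless $n$ more points move the posterior mean by about $D_N$.

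In a Hilbert space this could not happen repeatedly with $n$ much smaller than $N$, since martingale increments are orthogonal. Arguments of that type are familiar from the pinning lemma of Montanari (2008). For the present losses it can happen, because the posterior mean at a point may behave like the fortune of a gambler who keeps staking everything. After $N/n$ such bets, however, the uncertainty in $f(x)$ is carried by events whose probability is exponentially small in $N/n$.

Convexity now provides a second pair of densities. Average $M$ independent posterior draws, with $M$ nearly exponential in $N/n$. The rare events for different draws hardly overlap, so two such averages are as far apart as two single draws. (The separation of an almost disjoint part goes back to Kadec and Pełczyński (1962); for independent sums see Johnson and Schechtman (1989).) Each component receives only about $1/M$ of the training sample. So the new pair is hard, unless the posterior mean moves faster still. In that event the argument repeats, with an exponentially larger $M$.

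After about $\log^*N$ repetitions a typical component receives no data, and the argument stops. One of these pairs must then account for a fraction $1/\log^*N$ of $D_N$. In the example of Section 6, that many scales contribute equally.

**4. Proof of Theorem 1.** Given estimates $\hat f$ and $\hat g$, decide for $f$ when $\pi\hat f\ge(1-\pi)\hat g$. Where this differs from the Bayes decision,

$$|\pi f-(1-\pi)g|\le\pi|\hat f-f|+(1-\pi)|\hat g-g| .\tag{4.1}$$

Integrating proves Case I.

In Case II fix $x$, and let $a$ and $\hat a$ be the polar angles of $(\sqrt f,\sqrt g)$ and $(\sqrt{\hat f},\sqrt{\hat g})$, with angle 0 for the zero vector. The two decisions differ only for $\pi$ between $\sin^2a$ and $\sin^2\hat a$, and there the integrand of (1.1) is $(f+g)|\pi-\sin^2a|$. Its integral over $\pi$ is

$$\tfrac12(f+g)(\sin^2a-\sin^2\hat a)^2\le\tfrac12(f+g)\sin^2(a-\hat a)\le\tfrac12\Big[(\sqrt{\hat f}-\sqrt f)^2+(\sqrt{\hat g}-\sqrt g)^2\Big].$$

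The last step compares the distance to a line with the distance to a point on it. Integration over $x$ finishes the proof. ∎

**5. Proof of Theorem 2.** Throughout this section $\mathscr F$ is convex, and $B_1,B_2$ are universal constants. For $a,b\ge0$ put

$$\Delta(a,b)=|a-b|\ \text{ in Case I},\qquad \Delta(a,b)=\frac{(a-b)^2}{a+b}\ \text{ in Case II},$$

with $0/0=0$. Let $\rho(f,g)=\int\Delta(f,g)\,d\nu$, so that $\ell\le\rho\le2\ell$. The function $\Delta$ is convex and positively homogeneous, hence subadditive, and $\Delta(a,b)\le a+b$. Since $\int_0^1\min\{\pi a,(1-\pi)b\}\,d\pi=ab/(2a+2b)$, the Bayes risk of the pair $(f,g)$ is

$$\tfrac12-\tfrac14\rho(f,g)\ \text{ in Case I},\qquad \tfrac14-\tfrac18\rho(f,g)\ \text{ in Case II (averaged over $\pi$)}.\tag{5.1}$$

Let $\Pi$ be a finitely supported prior on $\mathscr F$. Draw $f$ from $\Pi$, and then $X_1,X_2,\dots$ independently from $f$. Three quantities will be attached to the posterior given $X_1,\dots,X_m$.

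First, let $f_1,\dots,f_M,f_1',\dots,f_M'$ be independent draws from this posterior, and put

$$w_m(M)=E\,\rho\Big(\frac1M\sum_jf_j,\ \frac1M\sum_jf_j'\Big).$$

Second, take $n$ further observations from each of $f_1$ and $f_1'$. Let $\bar f$ and $\bar f'$ be their updated posterior means, and put

$$v_{m,n}=E\,\rho(\bar f,\bar f').$$

Note that $v_{m,0}=0$.

Third, for $0<\alpha\le1$ let $\phi_\alpha(y)=1-y^{1+\alpha}-(1-y)^{1+\alpha}$. For a bounded random variable $\xi\ge0$ define

$$\sigma_\alpha=\int_0^\infty\phi_\alpha(P[\xi>u])\,du\ \text{ in Case I},\qquad \sigma_\alpha=E\xi-\big(E\xi^{1/(1+\alpha)}\big)^{1+\alpha}\ \text{ in Case II}.$$

Evaluate $\sigma_\alpha$ at the posterior law of $f(x)$, integrate over $x$, and take the expectation. Call the result $s_m(\alpha)$, and write $s_m=s_m(1)$. For small $\alpha$, $s_m(\alpha)$ measures the part of the posterior uncertainty which is carried by rare events.

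The functional $\sigma_\alpha$ is nonnegative, nondecreasing in $\alpha$, and concave in the law of $\xi$. Hence $0\le s_m(\alpha)\le s_m$, and $s_m(\alpha)$ is nonincreasing in $m$. In Case I, $\sigma_1=E|\xi-\xi'|$ for an independent copy $\xi'$. In Case II, $\sigma_1=\operatorname{Var}\sqrt\xi$. It follows that

$$s_m\le w_m(1)\le4s_m .\tag{5.2}$$

The first two lemmas concern estimation alone.

LEMMA 5.1. *$D_m$ is the supremum over $\Pi$ of the Bayes risk of estimation, and $D_m\le\sup_\Pi s_m\le2D_m$.*

PROOF. The Bayes risk of estimation equals $s_m$ in Case II and lies between $s_m/2$ and $s_m$ in Case I. So only the first assertion needs proof. Call the supremum $b$; clearly $b\le D_m$.

Choose a sequence $h_1,h_2,\dots$ which is $L_1$-dense in $\mathscr F$. The loss is convex, so the minimax theorem for finite parameter sets gives estimators $\hat f_j$ with risk at most $b+1/j$ at $h_1,\dots,h_j$. For any sequence of nonnegative measurable functions on a $\sigma$-finite space, one can choose convex combinations of the terms from the $j$th onward which converge almost everywhere in $[0,\infty]$ as $j\to\infty$ (Delbaen and Schachermayer, 1994, Lemma A1.1). Apply this to the $\hat f_j$, with the measure $\nu^{m+1}$.

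By convexity and Fatou's lemma, the limit has risk at most $b$ at each $h_i$. Every member of $\mathscr F$ is an almost everywhere limit of terms $h_i$, so Fatou's lemma gives the same bound on all of $\mathscr F$. Since the risk is finite, infinite values of the limit may be replaced by 0. ∎

LEMMA 5.2. *$D_N\le B_1D_{2N}$ for all $N\ge1$.*

PROOF. Assume $\omega=\sup_{f,g\in\mathscr F}\ell(f,g)>0$, since otherwise there is nothing to prove. Put equal prior mass on $(3f+g)/4$ and $(f+3g)/4$. Their ratio lies in $[1/3,3]$, and $\rho$ between them is at least $\ell(f,g)/4$. Each posterior mass after $m$ observations is at least $1/(1+3^m)$. By (5.2) and Lemma 5.1, every $D_m$ is positive and

$$D_2\ge\omega/200\ge D_1/200 .\tag{5.3}$$

Now take any $\Pi$. Let $b\in\mathscr F$ be the posterior mean given $X_1,\dots,X_N$. By Jensen's inequality, $E\rho(b,f)\le w_N(1)\le8D_N$.

Let $h=(15b+f)/16\in\mathscr F$. A sample of size $8N$ from $h$ can be produced by tossing coins to choose between $b$ and $f$. With probability at least $1/2$ the coins call for at most $N$ draws from $f$. Condition the coins on this event, take those draws from $X_{N+1},\dots,X_{2N}$, and apply a nearly minimax estimator. Conditioning at most doubles its risk, so the result $\hat h$ satisfies $E\rho(\hat h,h)\le5D_{8N}$. Replacing $\hat h$ by $\max(\hat h,15b/16)$ does not increase this.

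Put $\hat f=16\hat h-15b\ge0$. For $0<\varepsilon\le1/2$,

$$\Delta(\hat f,f)\le6\varepsilon\,\Delta(b,f)+512\varepsilon^{-1}\Delta(\hat h,h).$$

In Case I this is clear. In Case II, if $\hat f+f\ge\varepsilon b$, then $\hat h+h\le2(\hat f+f)/\varepsilon$ and the second term suffices. Otherwise $\Delta(\hat f,f)\le\varepsilon b$ and $\Delta(b,f)\ge b/6$, and the first term suffices.

Since $\hat f$ uses $2N$ observations, Lemma 5.1 gives $D_{2N}\le48\varepsilon D_N+2560D_{8N}/\varepsilon$. The choice $\varepsilon=\frac12(D_{8N}/D_N)^{1/2}$ yields

$$D_{2N}^2\le B_2D_ND_{8N}.$$

In terms of $\gamma_j=D_{2^j}/D_{2^{j+1}}\ge1$, this says $\gamma_{j+1}\gamma_{j+2}\le B_2\gamma_j$. Hence $\gamma_{j+1}\le B_2\gamma_j$ for all $j$, and so $\gamma_{j+2}^2\le B_2\gamma_{j+1}\gamma_{j+2}\le B_2^2\gamma_j$. By (5.3), $\gamma_0\le200$, so the $\gamma_j$ are universally bounded. Finally $D_N/D_{2N}\le\gamma_j\gamma_{j+1}$ when $2^j\le N<2^{j+1}$. ∎

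The next three lemmas bound $w$ by $v$, $v$ by $2s(\alpha)$, and $2s(\alpha)$ by $w$. The leading coefficient is exactly one each time, which is what will allow the bounds to telescope.

LEMMA 5.3. *For $m,n\ge0$ and $M,N\ge1$,*

$$w_m(M)\le8R_N+v_{m,n}+\frac{8N}{M(n+1)}\,s_m .$$

*When $M=1$ and $n=N$, the last term may be omitted.*

PROOF. Let $F$ and $F'$ be the two averages in the definition of $w_m(M)$. Both belong to $\mathscr F$. Use them as the densities to be discriminated. Let $\mathscr G$ be any $\sigma$-field with respect to which the training sample is measurable. The error probability of a rule is linear in the two densities. So its conditional expectation given $\mathscr G$ is at least the Bayes risk of the pair $E[F\mid\mathscr G]$, $E[F'\mid\mathscr G]$. By (5.1),

$$w_m(M)\le8R_N+E\rho\big(E[F\mid\mathscr G],E[F'\mid\mathscr G]\big).\tag{5.4}$$

Attach to each $f_j$ and each $f_j'$ its own infinite stream of observations. Generate a training point from $F$ by choosing a label $j$ uniformly and reading the next entry in the stream of $f_j$, and likewise for $F'$. Call $j$ *crowded* if either of its two streams is read more than $n$ times. This event depends only on the labels. By Markov's inequality its probability is at most $2N/(M(n+1))$, and it is impossible when $n=N$.

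Let $\mathscr G$ be generated by $X_1,\dots,X_m$, the labels, the first $n$ entries of every stream, and, for each crowded $j$, the densities $f_j,f_j'$ with their entire streams. Given $X_1,\dots,X_m$ and the labels, the $2M$ densities with their streams are independent. Convexity of $\rho$ therefore bounds the last term of (5.4) by $v_{m,n}+P[1\text{ is crowded}]\,w_m(1)$. Now use (5.2). ∎

LEMMA 5.4. *For $m,n\ge0$ and $0<\alpha\le1$,*

$$v_{m,n}\le2s_m(\alpha)+\alpha s_m+4\alpha^{-2}\big[s_m(\alpha)-s_{m+n}(\alpha)\big].$$

PROOF. Let $Y,Y'$ be independent copies of a bounded nonnegative random variable. Put $c=Y^{1+\alpha}$, $c'=(Y')^{1+\alpha}$ and $c_0=(EY)^{1+\alpha}$. Then

$$E\frac{(c-c')^2}{c+c'}\le4E(\sqrt c-\sqrt{c_0})^2\le\frac4\alpha(Ec-c_0).\tag{5.5}$$

The first inequality holds because the left side is at most $2E(\sqrt c-\sqrt{c'})^2=4\operatorname{Var}\sqrt c$. For the second, scale so that $EY=1$. The inequality of arithmetic and geometric means gives $(1+\alpha)Y\le(1-\alpha)c+2\alpha\sqrt c$, and one takes expectations.

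Now fix $x$ and condition on $X_1,\dots,X_m$. The two updated posteriors are independent copies of the posterior at time $m+n$.

In Case II, let $Y$ and $Y'$ be the means of $f(x)^{1/(1+\alpha)}$ under these two posteriors. Then $c\le\bar f$ and $c'\le\bar f'$, and subadditivity gives

$$\Delta(\bar f,\bar f')\le(\bar f-c)+(\bar f'-c')+\Delta(c,c').$$

Apply (5.5) and integrate. The result is $v_{m,n}\le2s_{m+n}(\alpha)+4\alpha^{-1}[s_m(\alpha)-s_{m+n}(\alpha)]$, which is enough.

In Case I, let $Y$ and $Y'$ be the probabilities of $\{f(x)>u\}$ under the two posteriors, so that $|\bar f-\bar f'|\le\int_0^\infty|Y-Y'|\,du$. Fix $u$ and put $y=EY$. Since $\phi_\alpha$ is symmetric about $1/2$, one may assume $y\le1/2$, by passing to $1-Y$ and $1-Y'$ if necessary. Note that

$$0\le Y-c\le\phi_\alpha(Y),\qquad |c-c'|\le\frac\alpha2(c+c')+\frac1{2\alpha}\,\frac{(c-c')^2}{c+c'} .$$

By (5.5),

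$$E|Y-Y'|\le2E\phi_\alpha(Y)+\alpha y+2\alpha^{-2}(Ec-c_0).$$

Here $E\phi_\alpha(Y)\le\phi_\alpha(y)$ and $y\le\phi_1(y)$. Also $Ec-c_0\le\phi_\alpha(y)-E\phi_\alpha(Y)$, by Jensen's inequality for $(1-Y)^{1+\alpha}$. Integrate over $u$, $x$ and $X_1,\dots,X_m$. ∎

LEMMA 5.5. *For $m\ge0$, $M\ge1$ and $0<\alpha\le1$,*

$$2s_m(\alpha)\le w_m(M)+30\alpha\log(eM/\alpha)\,s_m .$$

PROOF. Fix $x$ and $X_1,\dots,X_m$. Let $\xi,\xi_1,\dots,\xi_{2M}$ be independent with the posterior law of $f(x)$, and put

$$w=\frac1M\,E\,\Delta\Big(\sum_{j\le M}\xi_j,\ \sum_{j>M}\xi_j\Big),\qquad p=\frac{\alpha}{4M}.$$

It suffices to find a number $t$ with

$$\sigma_\alpha\le t+4\alpha\log(e/p)\,\sigma_1\qquad\text{and}\qquad 2t\le w+40Mp\,\sigma_1,\tag{5.6}$$

because $8\log(4eM/\alpha)+10\le30\log(eM/\alpha)$. In each case certain values of $\xi$ will be called *extreme*, and $A_j$ will denote the event that $\xi_j$ is the only extreme value among $\xi_1,\dots,\xi_{2M}$. The $A_j$ are disjoint.

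*Case I.* Let $\mu$ be a median of $\xi$, and let $y(u)=\min\{P[\xi>u],P[\xi\le u]\}$. Then $E|\xi-\mu|=\int y\,du\le\sigma_1$. Put $t=\int y\,1\{y\le p\}\,du$. From $1-z^\alpha\le\alpha\log(1/z)$,

$$\phi_\alpha(y)=y(1-y^\alpha)+(1-y)\big(1-(1-y)^\alpha\big)\le y\,1\{y\le p\}+\alpha y\log(1/p)+\alpha y .$$

This gives the first part of (5.6).

Let $u_-=\sup\{u:P[\xi\le u]\le p\}$ and $u_+=\inf\{u:P[\xi>u]\le p\}$, so that $u_-\le\mu\le u_+$. Call the values outside $[u_-,u_+]$ extreme. They have probability at most $2p$, and

$$t=E(\xi-u_+)_++E(u_--\xi)_+\le E\big[|\xi-\mu|;\ \xi\text{ extreme}\big]\le\sigma_1 .$$

On $A_j$, bound the absolute difference of the two sums below by $|\xi_j-\mu|-\sum_{i\ne j}|\xi_i-\mu|$. Summing over $j$ and using independence gives

$$w\ge2\big[t(1-4Mp)-4Mp\,\sigma_1\big]\ge2t-16Mp\,\sigma_1 .$$

*Case II.* By homogeneity assume $E\xi=1$. Then $\sigma_1=1-(E\sqrt\xi)^2$ and $E(\sqrt\xi-1)^2\le2\sigma_1$. Call the values above $1/p$ extreme, and put $t=E[\xi;\ \xi>1/p]$. The extreme values have probability at most $pt$. They satisfy $\sqrt\xi-E\sqrt\xi\ge\sqrt\xi/2$, so $t\le4\sigma_1$.

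On $A_j$ use $\Delta(a,b)\ge a-3b$, where $a$ is the sum containing $\xi_j$. This gives

$$w\ge2\big[t(1-2Mp)-3Mpt\big]\ge2t-40Mp\,\sigma_1 .$$

For the other part of (5.6), let $\psi(z)=z+\alpha-(1+\alpha)z^{1/(1+\alpha)}$. Bernoulli's inequality gives $\sigma_\alpha\le E\psi(\xi)$. For $z\ge1$, $\psi(z)\le z$. For all $z\ge0$,

$$\psi(z)\le\alpha(z\log z-z+1)\le\alpha(2+\log_+z)(\sqrt z-1)^2 .$$

The first step uses $e^{-a}\ge1-a$. For the second, put $z=r^2$, and use $\log r\le(r^2-1)/(2r)$ when $r\ge1$ and $\log r\le2(r-1)/(r+1)$ when $r\le1$. Splitting the expectation at $\xi=1/p$ now gives $\sigma_\alpha\le t+2\alpha(2+\log(1/p))\sigma_1$. ∎

The lemmas can now be chained together. Fix $N\ge1$ and $k\ge3$, and put

$$N_0=\tau_k^6N,\qquad l=1+\max(k,\log^*N),\qquad n_j=\lfloor N_0/\tau_j^6\rfloor\quad(k\le j\le l).$$

Then $n_k=N$. Also $n_l=0$, since $N_0\le\tau_{l-1}^7<\tau_l^6$. Let $\operatorname{Av}$ denote the average over $m=N_0,\dots,2N_0-1$, and put $V_j=\operatorname{Av}v_{m,n_j}$, so that $V_l=0$. For every $n$ and $\alpha$,

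$$\operatorname{Av}\big[s_m(\alpha)-s_{m+n}(\alpha)\big]=\frac1{N_0}\sum_{i=0}^{n-1}\big[s_{N_0+i}(\alpha)-s_{2N_0+i}(\alpha)\big]\le\frac n{N_0}\,s_{N_0}.$$

For $k\le j<l$ take $\alpha=\tau_j^{-2}$ and $M=\tau_{j+1}^8$. Lemmas 5.4, 5.5 and 5.3, in that order, give

$$\begin{aligned}
V_j&\le2\operatorname{Av}s_m(\alpha)+5\tau_j^{-2}s_{N_0},\\
2\operatorname{Av}s_m(\alpha)&\le\operatorname{Av}w_m(M)+240\tau_j^{-1}s_{N_0},\\
\operatorname{Av}w_m(M)&\le8R_{N\tau_{j+1}}+V_{j+1}+8\tau_{j+1}^{-1}s_{N_0}.
\end{aligned}$$

The middle line uses $\log(eM/\alpha)=1+8\tau_j\log2+2\log\tau_j\le8\tau_j$. Therefore

$$V_j-V_{j+1}\le8R_{N\tau_{j+1}}+253\,s_{N_0}/\tau_j .$$

By (5.2) and the last sentence of Lemma 5.3, $s_{2N_0}\le\operatorname{Av}w_m(1)\le8R_N+V_k$. Summing over $j$, with $\sum_{j\ge k}1/\tau_j\le2/\tau_k$, gives

$$s_{2N_0}\le8R_N+8\sum_{j=k+1}^lR_{N\tau_j}+506\,s_{N_0}/\tau_k .$$

By Lemmas 5.1 and 5.2, $s_{N_0}\le2B_1D_{2N_0}$. Choose a universal $k_0\ge3$ with $\tau_{k_0}\ge2024B_1$. For $k\ge k_0$ the last term is then at most $D_{2N_0}/2$. Taking the supremum over $\Pi$ yields

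$$D_{2\tau_k^6N}\le16R_N+16\sum_{j=k+1}^{l}R_{N\tau_j}\qquad(k\ge k_0).\tag{5.7}$$

To obtain (2.1), take $k=k_0$ and apply Lemma 5.2 a fixed number of times. At most one index in the sum exceeds $\log^*N$, and that term is at most $R_N$.

For $L<2\tau_{k_0}^6$, (2.2) follows from (2.1). Otherwise let $k$ be the largest integer with $2\tau_k^6\le L$. Then $L<2\tau_{k+1}^6\le\tau_{k+2}$, so $k\ge\log^*L-2$. The right side of (5.7) thus has at most $3+\Lambda(N,L)$ terms, each at most $16R_N$. This proves Theorem 2. ∎

PROOF OF THE COROLLARY. Theorem 1 and (2.2) with $L=N$ give $R_N\le D_N$ and $D_{N^2}\le c_1R_N$. This settles consistency and powers of $\log N$.

Suppose $a_N$ is regularly varying with index $-r<0$. Then $a_{TN}\le2T^{-r/2}a_N$ for all large $N$ and all integers $T\ge1$. Since $\sum_j\tau_j^{-r/2}<\infty$, (2.1) shows that $R_N=O(a_N)$ implies $D_N=O(a_N)$.

In view of Theorem 1, it remains to bound $R_N$ below when $D_N\asymp a_N$. In that case $R_{N\tau_j}\le D_{N\tau_j}\le C\tau_j^{-r/2}D_N$ for some $C$ and all large $N$. For a suitable fixed $k$, the terms of (2.1) with $j\ge k$ contribute at most $D_N/2$. Hence $D_N\le2c_1kR_N$. ∎

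**6. Proof of Theorem 3.** The class will consist of normal mixtures observed at many noise levels. The training sample will reveal the inner products of the hidden means, but not the means themselves. This is an instance of the high dimensional geometry described by Hall, Marron and Neeman (2005).

Put

$$J=\max\{1,\lfloor\Lambda(N,L)/3\rfloor-2\},\qquad u_1=32JL,\qquad u_{j+1}=e^{20u_j}.$$

Since $\log^*u_1\le\log^*L+J+4$ and $\log^*u_{j+1}\le\log^*u_j+2$,

$$N>u_{J+1}\qquad\text{whenever }J\ge2.\tag{6.1}$$

The dimension $d$ will be chosen last. Below, $o(1)$ and $o_P(1)$ refer to $d\to\infty$ with $N$ and $L$ fixed, and are uniform in the densities and in $\pi$. Let $\lambda_j=\sqrt{u_j}$ for $1\le j\le J$, and let $\lambda_0^2=d/(10LN)$.

Given a finitely supported law $G$ on the unit ball of $\mathbb R^d$, generate an observation $(j,X)$ as follows. The *type* $j$ is uniform on $\{0,\dots,J\}$, and

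$$X=\lambda_j\theta+Z,$$

where $\theta$ has law $G$, $Z$ is standard normal, and $j,\theta,Z$ are independent. The resulting densities form a convex class $\mathscr F$.

*Estimation is hard.* The unit ball contains $2^d$ points at mutual distances at least $1/2$. Let $G$ range over the point masses at these points. For large $d$, every $\lambda_j^2$ lies between 32 and $\lambda_0^2$. So any two of these densities have $\ell\ge2(1-e^{-1})>1$, in both cases. The Kullback–Leibler divergence between samples of size $LN$ is at most $2LN\lambda_0^2=d/5$. By Fano's inequality, for large $d$ every attempt to identify the point fails with average probability at least $1/2$. Hence $D_{LN}\ge1/8$.

*The rule.* If $J=1$, then $\Lambda(N,L)$ is bounded and the assertion about $R_N$ is trivial. So let $J\ge2$, and let $G_1,G_2$ be the two mixing laws. Put $n=\lfloor N/(2J+2)\rfloor$. By (6.1),

$$n\ge N/(8J)\ge e^{3u_J}.$$

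By Chebyshev's inequality, each half of the training sample contains $n$ observations of type 0, except on an event of probability $O(1/J)$. On that event decide arbitrarily. Otherwise divide the first $n$ from each half by $\lambda_0$, to get

$$Y_a=\theta_a+Z_a/\lambda_0,\qquad a=1,\dots,2n .$$

A calculation of means and variances shows that

$$\langle Y_a,Y_b\rangle-10LN\,1\{a=b\}=\langle\theta_a,\theta_b\rangle+o_P(1).\tag{6.2}$$

Choose $t_1,\dots,t_{2n}$ in the unit ball, measurably, with Gram matrix nearest to the left side of (6.2). Let $\hat G_1$ and $\hat G_2$ be the empirical laws of the first and last $n$ of them, and let $S=(2n)^{-1}\sum_at_at_a^T$.

A new observation of type 0 or 1 is classified arbitrarily. For one of type $j\ge2$, write $u=u_{j-1}$ and $\lambda=\lambda_{j-1}$. Let $Q(G)$ be the law of $\lambda\theta+Z$ when $\theta$ has law $G$. Let $H$ be the orthogonal projection onto the eigenspaces of $S$ with eigenvalues at least $e^{-8u}$. Let $S^-$ be the inverse of $S$ on the range of $H$, and zero on its orthogonal complement. Form

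$$W=\frac1{2n\lambda_j}\sum_a\langle Y_a,X\rangle\,S^-t_a .$$

Draw an independent standard normal vector $Z'$. Apply to $\lambda W+Z'$ the Bayes rule for $Q(\hat G_1)$ against $Q(\hat G_2)$ at the prior $\pi$.

*Analysis of the rule.* The decision probabilities are unchanged if one orthogonal transformation is applied to all the $t_a$. The Gram matrices of $(t_a)$ and $(\theta_a)$ differ by $o_P(1)$. By polar decomposition and continuity of the matrix square root, some orthogonal transformation moves every $t_a$ to within $o_P(1)$ of $\theta_a$. It does not depend on the new observation. So assume that $\|t_a-\theta_a\|=o_P(1)$ for all $a$.

Condition on all the training variables, and let $Q_i^*$ be the law of $\lambda W+Z'$ when the new observation comes from class $i$. Write $\operatorname{TV}$ for total variation distance, and $HG$ for the image of $G$ under $H$. Three estimates are needed:

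$$E\operatorname{TV}\big(Q_i^*,Q(HG_i)\big)\le e^{-u}+o(1),\tag{6.3}$$

$$E\operatorname{TV}\big(Q(HG_i),Q(H\hat G_i)\big)\le E\operatorname{TV}\big(Q(G_i),Q(\hat G_i)\big)\le e^{-u}+o(1),\tag{6.4}$$

$$\operatorname{TV}\big(Q(H\hat G_i),Q(\hat G_i)\big)\le e^{-u}.\tag{6.5}$$

For (6.3), write $X=\lambda_j\theta+Z$. Since $S^-S=H$,

$$W-H\theta=\frac1{2n}\sum_a\langle Y_a-t_a,\theta\rangle S^-t_a+\frac1{2n\lambda_j}\sum_a\langle Y_a,Z\rangle S^-t_a .$$

The first term is $o_P(1)$, because $\theta$ is independent of the $Z_a$ and $\lambda_0\to\infty$. By (6.2), with probability tending to one the Gram matrix of the $Y_a$ has operator norm at most $12LN$. The second term then has conditional mean square norm at most

$$\frac{12LN\,e^{16u}}{2n\,e^{20u}}\le48JL\,e^{-4u}\le2u\,e^{-4u}.$$

Two normal laws with identity covariance differ in total variation by at most the smaller of 1 and the distance between their means. Since $\lambda(2ue^{-4u})^{1/2}\le e^{-u}$, this proves (6.3).

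For the other two estimates, let $e_\theta$ be the density of $\lambda\theta+Z$ with respect to the standard normal law. In $L_2$ of that law, the inner product of $e_\theta$ and $e_{\theta'}$ is $\exp(u\langle\theta,\theta'\rangle)$.

The average of the $e_{\theta_a}$ over class $i$ therefore has mean square distance at most $e^u/n\le e^{-2u}$ from $\int e_\theta\,dG_i$. Replacing $\theta_a$ by $t_a$ costs $o(1)$ in expected total variation. This proves the second inequality of (6.4). The first holds because $Q(HG)$ is obtained from $Q(G)$ by applying $H$ and adding independent normal noise in the orthogonal complement.

For (6.5), let $t,t'$ be independent with law $\hat G_i$. Since $\langle t,Ht'\rangle=\langle Ht,Ht'\rangle$,

$$\Big\|\int(e_t-e_{Ht})\,d\hat G_i\Big\|^2=E\big[e^{u\langle t,t'\rangle}-e^{u\langle Ht,Ht'\rangle}\big]\le ue^u\,E\big|\langle t,(I-H)t'\rangle\big| .$$

As $\operatorname{tr}S\le1$,

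$$E\langle t,(I-H)t'\rangle^2\le4\operatorname{tr}\big[(I-H)S^2\big]\le4e^{-8u}.$$

The squared norm is thus at most $2ue^{-3u}\le e^{-2u}$, which proves (6.5).

Let $r_j$ be the Bayes risk at the prior $\pi$ for an observation of type $j$. By (6.3)–(6.5), the expected error of the rule on type $j$ is at most the expected Bayes risk of $Q(\hat G_1)$ against $Q(\hat G_2)$, plus $3e^{-u}+o(1)$. By (6.4) again, it is at most

$$r_{j-1}+4e^{-u_1}+o(1).$$

The overall Bayes risk is $(J+1)^{-1}\sum_{j=0}^Jr_j$. So, for every $\pi$,

$$E\,\mathscr E(\delta,\pi)\le\frac1{J+1}\Big[2+\sum_{j=2}^Jr_{j-1}-\sum_{j=0}^Jr_j\Big]+O(1/J)+o(1)\le O(1/J)+o(1).$$

Taking $d$ large proves the first assertion of Theorem 3.

*A single class.* Put $L_1=4$ and $L_{i+1}=L_iN_i$, where the integers $N_i\ge L_i$ are chosen successively below. Let $\mathscr F_i$ be the class just constructed for $(N_i,L_i)$, and place these classes on disjoint sample spaces. Let $\mathscr F$ consist of the sums $\sum_ip_if_i$ with $f_i\in\mathscr F_i$ and $p_i=2/L_i$, the remaining mass being put on one extra point. This class is convex.

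Consider the sample size $m_i=L_iN_i$. When the other components are known, an observation from the sum can be simulated from one observation of $f_i$. Hence $D_{m_i}\ge p_i/8$.

For discrimination, treat the pieces separately. Piece $i$ receives at least $N_i$ observations from each density, except with probability $O(1/N_i)$. So it contributes $O(p_i/\Lambda(N_i,L_i))$ to the excess risk. The later pieces have total mass at most $2p_i/N_i$.

The earlier pieces were fixed before $N_i$. They carry uniformly Lipschitz densities with normal tails in fixed dimensions, which a histogram estimates in $L_1$ at a polynomial rate. By (4.1), their contribution is at most $p_i/\log^*N_i$ when $N_i$ is large enough. Choose $N_i$ this large, and also so large that $\log^*N_i\ge2\log^*L_i$. Then $R_{m_i}=O(p_i/\log^*m_i)$, with a universal constant. This completes the proof of Theorem 3. ∎
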